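\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\title{Recurrent Neural Networks and a Weyl Law\\ for the Memory of Bayesian Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a recurrent network must remember in order to approximate an infinite-dimensional Bayesian filter to accuracy $\epsilon$ for all time. The signal has a positive analytic transition density on a $d$-dimensional cube or torus, with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and it is observed through $p$ channels in Gaussian noise. Up to an explicit remainder, a hidden state of $\sum_j\log_2^+\big((\sigma_1\cdots\sigma_j)^{1/p}/\epsilon\big)$ bits is sufficient for every bounded sensor. For reversible signals with non-negative spectrum and almost every sensor, the same amount is necessary for any algorithm, even one that estimates a single conditional moment. For sampled reversible diffusions this gives a Weyl law: the minimal memory is asymptotic to $c_*(\log 1/\epsilon)^{(2d+2)/(d+2)}$, with an explicit constant that does not depend on the drift, the sensor, the noise level or the statistic.
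\end{abstract}

\section{INTRODUCTION}

A Bayesian filter summarises the observations $Y_1,\ldots,Y_t$ of a hidden signal by the conditional law of its current state $X_t$. Outside a few special models this law has no finite-dimensional parametrisation. Any implementation, and in particular any recurrent neural network (RNN), has to compress it into a finite state that is updated as observations arrive.

\citet{BB} analyse two ways for an RNN to do this. The first memorises the observations and works on a finite horizon. The second feeds back a finite-dimensional sufficient statistic, assumed to exist, and aims at accuracy for all time. They suggest that mixing the two may give a smaller network, and that the hidden state acts as an approximate sufficient statistic even when only a few moments are trained. Behind both suggestions is a quantitative question. When no finite-dimensional filter exists, how large must the state be?

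\medskip\noindent
\textbf{Summary of contributions}: Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of an analytic transition kernel, and let $p$ be the dimension of the observations. Our answer, in nats and up to an explicit remainder, is
\begin{equation}\label{eq:B}
\cB(\epsilon):=\sum_{j\ge1}\log^+\frac{(\sigma_1\sigma_2\cdots\sigma_j)^{1/p}}{\epsilon}.
\end{equation}
Firstly: A filter that stores a short window of observations, and a few values of its current density, is accurate for all time with memory of this order (Theorem~\ref{th:hybrid}). Secondly: A finite-precision ReLU RNN attains \eqref{eq:B} with leading constant one, for every bounded sensor (Theorem~\ref{th:upper}). Thirdly, and this is the main result: For reversible signals with non-negative spectrum and almost every sensor, no algorithm does better, whichever non-constant analytic statistic it estimates (Theorem~\ref{th:lower}). For a reversible diffusion in dimension $d$, the minimal memory is therefore asymptotic to $c_*(\log1/\epsilon)^{(2d+2)/(d+2)}$ with $c_*$ explicit (Corollary~\ref{cor:weyl}). In every dimension this is of smaller order than the usual costs of a sliding window and of a truncated spectral expansion.

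Formula \eqref{eq:B} has a geometric reading. Each observation adds $p$ directions to the set of possible posteriors, and each transition shrinks $l$-dimensional volumes by about $\sigma_1\cdots\sigma_l$. It takes $j/p$ steps to build $j$ directions, and by then the last of them has thickness about $(\sigma_1\cdots\sigma_j)^{1/p}$. The memory is the number of digits needed to resolve all these directions to accuracy $\epsilon$.

\medskip\noindent
\textbf{Background and related work}: Neural approximation of filters on finite horizons goes back to \citet{Lo}; for the time-uniform problem see \citet{BB} and \citet{Bishop}. Classical results show that exact finite-dimensional filters are exceptional \citep{Sawitzki,HMS,CM}, but do not measure the cost of an approximate one. Standard approximations include finite windows \citep{KY,PT} and spectral expansions \citep{LMR}. The passage from one-step errors to time-uniform bounds through filter stability is well established \citep{AZ,DG,LO}, and we use it as it stands.

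The closest work concerns finite hidden Markov models. There the posterior lies in a finite-dimensional simplex and $O(\log1/\epsilon)$ bits describe it. \citet{MC} bound the coefficient by the dimension of the set of posteriors; see also \citet{FM} on recursive memories. \citet{Emerson} obtains lower bounds for approximate quantum filters from the singular values of a linearised response; these concern the derivative along a single observation record. State size for linear long-memory prediction is studied by \citet{Song}, while \citet{HGB} count the bits in the weights of an RNN. We know of no earlier matching bounds, even in order of magnitude, on the memory of an infinite-dimensional nonlinear filter.

Several tools come from other areas. Bounding the size of an invariant set by volume contraction is due to \citet{DO}. Lemma~\ref{lem:cover} is a form of the quantitative Sard theorem \citep{Yomdin,YC}, which we prove because we need its dependence on the dimensions. We also use the maximal-volume principle \citep{GT}, the approximation of relaxed controls by rapidly switching ones \citep{Young}, and the ray argument of \citet{BG}.

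\section{DISCRETE-TIME BAYESIAN FILTERING}

Let $(X_t)_{t\ge0}$ be a Markov chain on $\X=[0,1]^d$ with an arbitrary initial law $\mu$ and kernel $\mathsf K(x,dx')=k(x,x')\,dx'$. Periodic kernels give chains on the torus. The observations are
\[
Y_t=h(X_t)+W_t\in\R^p,\qquad t\ge1,
\]
where the sensor $h=(h^1,\ldots,h^p)$ is bounded and Borel, and the $W_t$ are independent standard Gaussian vectors, independent of the signal. Any other non-singular noise covariance can be absorbed into $h$. The filter $\pi_t$ is the law of $X_t$ given $Y_1,\ldots,Y_t$. We wish to compute $\pi_t(\rho)=\int\rho\,d\pi_t$ for a bounded real function $\rho$.

\begin{assumption}\label{as:analytic}
The density $k$ is strictly positive and real analytic on a neighbourhood of $\X\times\X$.
\end{assumption}

This assumption holds throughout. We take $\epsilon$ small and set
\[
L:=\log(1/\epsilon),\qquad \delta:=\epsilon/L,\qquad N:=\lceil L^3\rceil .
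\]
The letters $c,C$ denote positive constants that depend on the model but not on $\epsilon$, and may change between occurrences. We write $\|\cdot\|$ for the supremum norm of a function or vector, for the induced operator norm, and for the total variation of a measure. By analyticity there is a polynomial $k_N$, of degree at most $N$ in each variable, with
\begin{equation}\label{eq:kN}
\|k-k_N\|\le Ce^{-cN}.
\end{equation}

\subsection{The Recursion and Its Stability}

For a complex measure $g$ on $\X$ define
\[
T_gv(x'):=\int k(x,x')\,v(x)\,g(dx).
\]
A function $g$ acts through the measure $g(x)\,dx$. The likelihood is proportional to $g_y:=\exp(y\cdot h-h\cdot h/2)$. The \emph{predictor} $u_t$ is the density of $X_{t+1}$ given $Y_1,\ldots,Y_t$. It satisfies $u_0=\int k(x,\cdot)\,\mu(dx)$ and
\[
u_t=\Phi_{Y_t}(u_{t-1}),\qquad \Phi_y(u):=\frac{T_{g_y}u}{\int T_{g_y}u},\qquad \pi_t\propto g_{Y_t}u_{t-1}.
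\]

Fix $c_0>0$ with $c_0\le k\le1/c_0$. All predictors lie in the set $\cU$ of probability densities with values in $[c_0,1/c_0]$. On $\cU$ the supremum distance is equivalent to Hilbert's metric $d_H(u,v)=\log\sup(u/v)+\log\sup(v/u)$. By the contraction theorem of \citet{Birkhoff}, there is $\kappa<1$ such that for all positive functions $g,g',u,v$,
\begin{equation}\label{eq:birkhoff}
d_H(T_gu,T_{g'}v)\le\kappa\,\big(d_H(u,v)+d_H(g,g')\big).
\end{equation}

\begin{lemma}\label{lem:stable}
Let $\widehat u_t\in\cU$ be random, with $\widehat u_0=u_0$. Suppose that for each $t$ we have $\|\widehat u_t-\Phi_{Y_t}(\widehat u_{t-1})\|\le C\delta$ outside an event of probability at most $C\delta^2$. Then the probability measures $\widehat\pi_t\propto g_{Y_t}\widehat u_{t-1}$ satisfy $\sup_t\E[\|\pi_t-\widehat\pi_t\|^2]^{1/2}\le C\delta$.
\end{lemma}
\begin{proof}
Put $a_t=\E[d_H(u_t,\widehat u_t)^2]^{1/2}$. Since $\cU$ has finite diameter, \eqref{eq:birkhoff} gives $a_t\le\kappa a_{t-1}+C\delta$. Also $\|\pi_t-\widehat\pi_t\|\le2d_H(u_{t-1},\widehat u_{t-1})$.
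\end{proof}

The event $\|Y_t\|>L$ has probability at most $\delta^2$, so observations may be clipped to $[-L,L]^p$. We will also use the Taylor polynomial $\widetilde g_y$ of $g_y$ in $y$ of degree $\lceil L^4\rceil$. For $\|y\|\le L$,
\begin{equation}\label{eq:taylor}
\|\widetilde g_y/g_y-1\|+\|\nabla_y(\widetilde g_y/g_y)\|\le e^{-L^4}.
\end{equation}

\subsection{Singular Values and Volumes}

Let $\nu\in\cU$ be the invariant density, and let $1=\sigma_1\ge\sigma_2\ge\cdots\ge0$ be the singular values of $\mathsf K$ on $L^2(\nu)$. Define
\[
\Lambda_j:=\sum_{i\le j}\log\frac1{\sigma_i},\qquad n=n(\epsilon):=\max\{j:\Lambda_j\le pL\},
\]
so that $\cB(\epsilon)=\sum_{j\le n}(L-\Lambda_j/p)$. The ratio $\Lambda_j/j$ is non-decreasing. Polynomial approximation as in \eqref{eq:kN}, at all degrees, gives $\sigma_i\le C\exp(-ci^{1/d})$. Hence
\begin{equation}\label{eq:n}
\tfrac12(n-1)L\le\cB(\epsilon)\le nL,\qquad n\le CL^{d/(d+1)} .
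\end{equation}

For bounded functions $v_1,\ldots,v_l$ on $\X$, let $v_1\wedge\cdots\wedge v_l$ be the function $(x_1,\ldots,x_l)\mapsto\det[v_a(x_b)]$. For linear functionals $\ell_b$ and a linear operator $A$,
\begin{align}
\|v_1\wedge\cdots\wedge v_l\wedge v\|&\le(l+1)\,\|v\|\,\|v_1\wedge\cdots\wedge v_l\|,\label{eq:V1}\\
|\det[\ell_b(v_a)]|&\le\|\ell_1\|\cdots\|\ell_l\|\,\|v_1\wedge\cdots\wedge v_l\|,\label{eq:V2}\\
\|Av_1\wedge\cdots\wedge Av_l\|&\le\|A\|^l\,\|v_1\wedge\cdots\wedge v_l\|.\label{eq:V3}
\end{align}
The first is a Laplace expansion. The second follows by applying the functionals one variable at a time, and it implies the third.

\begin{lemma}\label{lem:volume}
For $l\le L^2$ and every complex measure $g$,
\[
\|T_gv_1\wedge\cdots\wedge T_gv_l\|\le(L^C\|g\|)^l\,e^{-\min(\Lambda_l,L^2)}\,\|v_1\wedge\cdots\wedge v_l\| .
\]
\end{lemma}
\begin{proof}
The Cauchy--Binet formula reads
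\[
\det[T_gv_a(x_b')]=\frac1{l!}\int\det[v_a(x_b)]\,\det[k(x_a,x'_b)]\,g(dx_1)\cdots g(dx_l),
\]
so it suffices to bound $\det[k(x_a,x_b')]$. Expand $k_N$ in orthonormal Legendre polynomials. Its coefficient matrix has the singular values of the integral operator $k_N$ on $L^2(dx)$, and these are at most $C\sigma_i+Ce^{-cN}$. The matrix $[k_N(x_a,x'_b)]$ is this matrix multiplied on each side by a matrix of Legendre values, of spectral norm at most $L^C$. By \eqref{eq:kN}, the $i$-th singular value of $[k(x_a,x'_b)]$ is therefore at most $L^C\max(\sigma_i,e^{-L^2})$. Multiply over $i\le l$.
\end{proof}

\section{RNN-BASED STATE ESTIMATORS WITH FINITE MEMORY}

A \emph{finite-memory filter} consists of a finite set $\mathbb S$, an initial state $s_0\in\mathbb S$, and Borel maps
\begin{equation}\label{eq:filter}
s_t=\widehat\Phi(s_{t-1},Y_t)\in\mathbb S,\qquad \widehat\rho_t=\widehat\Psi(s_{t-1},Y_t)\in\R .
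\end{equation}
Its memory is $\log|\mathbb S|$. It is \emph{$\epsilon$-accurate} if
\begin{equation}\label{eq:accurate}
\E\big[|\pi_t(\rho)-\widehat\rho_t|^2\big]^{1/2}\le\epsilon
\end{equation}
for all $t\ge1$. This is the time-uniform criterion of \citet{BB}. The square of the left side is the excess of the training loss $\E|\rho(X_t)-\widehat\rho_t|^2$ over its minimum. Let $\cM(\epsilon)$ be the least memory of an $\epsilon$-accurate filter.

An \emph{RNN with $d_s$ feedback units of $b$ bits} is the special case $\mathbb S=\{0,2^{-b},\ldots,1-2^{-b}\}^{d_s}$ in which a fixed feedforward ReLU network maps $(s_{t-1},Y_t)$ to $(s_t',\widehat\rho_t)$, and $s_t$ is the point of $\mathbb S$ nearest to $s_t'$. Its memory is $d_sb\log2$. Precision has to be counted, because a single exact real number can encode any finite state.

\section{APPROXIMATION THEOREMS}

\subsection{Combining Memorisation and Recursion}

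\begin{theorem}\label{th:hybrid}
Let Assumption~\ref{as:analytic} hold. For every bounded sensor and all small $\epsilon$, there is an $\epsilon$-accurate filter whose state consists of the last $4(n+1)$ observations and the values of its current predictor at no more than $n$ points. The points are determined by the stored observations, and every number is stored with $O(L)$ bits.
\end{theorem}
\begin{proof}
Put $l=n+1$ and $m=4l$. Fix a window $y=(y_1,\ldots,y_m)$ and let $\cU_y=\Phi_{y_m}\cdots\Phi_{y_1}(\cU)$. Let $A$ be the product $T_{g_{y_m}}\cdots T_{g_{y_1}}$, with each $g_{y_s}$ rescaled to have integral one. Then $\int Av\ge c^m$ for $v\in\cU$, so every element of $\cU_y$ has the form $Av$ with $\|v\|\le C^m$.

Let $D_i$ be the supremum of $\|Av_1\wedge\cdots\wedge Av_i\|$ over $\|v_a\|\le1$, and let $D_0=1$. Since $\Lambda_l>pL$, Lemma~\ref{lem:volume} gives $D_l\le l!\,(L^{Cl}\epsilon)^m$. By \eqref{eq:n} this is at most $\epsilon^{3l}$. So there is a first $i\le n$ with $D_{i+1}\le\epsilon^3D_i$, and for it $D_i>0$. Choose $v_1,\ldots,v_i$ in the unit ball and points $x_1,\ldots,x_i$ with $|\det[Av_a(x_b)]|\ge D_i/2$. Expanding $(Av_1\wedge\cdots\wedge Av_i\wedge Av)(x_1,\ldots,x_i,x)$ along $Av$ gives
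\[
\tfrac12D_i\,|Av(x)|\le D_{i+1}\|v\|+D_i\sum_{b\le i}|Av(x_b)| .
\]
Consequently, for $u,u'\in\cU_y$,
\begin{equation}\label{eq:nodes}
\|u-u'\|\le C^m\epsilon^3+2\sum_{b\le i}|u(x_b)-u'(x_b)| .
\end{equation}

Clip the observations and round them to multiples of $\epsilon^2$. Until $m$ of them have arrived, store them all and compute $\widehat u_t$ from $u_0$. Afterwards the state is a window $y$ together with the values at the points $x_b$, rounded to multiples of $\epsilon^2$, of some element of $\cU_y$. For each such state fix one element $\widehat u\in\cU_y$ consistent with it.

When a new rounded observation $y'$ arrives, $\Phi_{y'}(\widehat u)$ belongs to $\cU_{(y_2,\ldots,y_m,y')}$, because $\Phi_{y_1}(\cU)\subset\cU$. It thus defines the next state. By \eqref{eq:nodes}, the representative of that state is within $C^m\epsilon^3+2n\epsilon^2\le\delta$ of $\Phi_{y'}(\widehat u)$. Rounding the observation costs $C\epsilon^2$ by \eqref{eq:birkhoff}. Lemma~\ref{lem:stable} now bounds the error of $\widehat\rho_t=\widehat\pi_t(\rho)$ by $C\delta\le\epsilon$.
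\end{proof}

The memory of this filter is $O(nL)$, which is the order of $\cB(\epsilon)$. Next we obtain the constant.

\subsection{A Sharp Time-Uniform Upper Bound}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:analytic} hold. For every bounded sensor there is $C$ such that, for all small $\epsilon$,
\begin{equation}\label{eq:upper}
\cM(\epsilon)\le\cB(\epsilon)+C(L+n^2)\log L .
\end{equation}
Whenever $d_sb\log2$ is at least the right side, some RNN with $d_s$ feedback units of $b$ bits is $\epsilon$-accurate. From $(s_{t-1},Y_t)$ one can also recover all of $\pi_t$, with root mean square total variation error at most $\epsilon$.
\end{theorem}

The proof counts the posteriors that can occur, using the following lemma.

\begin{lemma}\label{lem:cover}
Let $f=(P_1,\ldots,P_D)/Q$, where $P_i,Q$ are polynomials of degree at most $q\ge1$ and $Q>0$ on $[-1,1]^M$. Let $J_j$ bound the absolute values of all $j\times j$ minors of the Jacobian of $f$ on this cube, with $J_0=1$. Then $f([-1,1]^M)$ is covered by at most
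\[
(CMDq^2)^M\max_{0\le j\le M}J_j\,\delta^{-j}
\]
cubes of side $\delta$, where $C$ is absolute.
\end{lemma}
\begin{proof}
For a set $I$ of $j$ coordinates, $1\le j\le M$, we first show that
\begin{equation}\label{eq:proj}
\mathrm{vol}\,f_I([-1,1]^M)\le(24q)^MJ_j .
\end{equation}
Let $E$ range over the $3^M$ relatively open faces of the cube, including its interior. By Sard's theorem we can choose $a\in\R^M$ whose component $a_E$ along each face is a regular value of the map $(y,\lambda)\mapsto\nabla_E(\lambda\cdot f_I)(y)$ on $E\times\R^j$. The preimage $\Sigma_E$ of $a_E$ is then empty or a $j$-dimensional manifold.

Almost every $z$ in the image of $f_I$ is a regular value of all the restrictions $f_I|_E$. For such $z$, a maximiser $y$ of $a\cdot y$ on the fibre $f_I^{-1}(z)$ has a Lagrange multiplier $\lambda$ with $(y,\lambda)\in\Sigma_E$ for some $E$. The area formula therefore bounds the volume by
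\[
\sum_E\int_{\Sigma_E}\Big|\bigwedge_{i\in I}df_i\Big|\le J_j\sum_E\sum_{|H|=j}\int_{\Sigma_E}\Big|\bigwedge_{i\in H}dy_i\Big| .
\]
Fix the coordinates $y_H$. The points of $\Sigma_E$ where the last form is non-zero are non-degenerate solutions of $\dim E$ polynomial equations, of degree at most $2q$, in $\dim E$ unknowns. By B\'ezout's theorem there are at most $(2q)^M$ of them. Each of the last integrals is thus at most $2^j(2q)^M$, which gives \eqref{eq:proj}.

Now place a uniformly shifted grid of mesh $\delta$ in $\R^D$. For each closed grid cube that meets the image, choose a face of least dimension that meets it. This face lies in a plane $\{x_I=z\}$ and belongs to $2^{|I|}$ cubes. The image does not meet its relative boundary, so the relative interior contains the image of a whole connected component of $f_I^{-1}(z)$. Different faces in the same plane give different components.

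By \citet[Theorem 3]{Milnor}, a subset of $\R^M$ defined by weak polynomial inequalities whose degrees sum to $e$ has at most $(2+e)^M$ components. The fibre is defined by $1-y_i^2\ge0$ and $-\sum_{i\in I}(P_i-z_iQ)^2\ge0$, so it has at most $(2M+2q+2)^M$ components. Finally, the expected number of grid values $z$ with a non-empty fibre is $\delta^{-|I|}\,\mathrm{vol}\,f_I([-1,1]^M)$, which is zero for $|I|>M$. The expected number of cubes meeting the image is hence at most
\[
(2M+2q+2)^M\sum_{j=0}^M(2D)^j(24q)^MJ_j\,\delta^{-j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\mathcal R$ be the set of predictors reachable from $u_0$ by finite sequences of observations in $[-L,L]^p$. By \eqref{eq:birkhoff} and \eqref{eq:taylor}, each is within $\delta$ of a predictor $\widetilde u_t(y_1,\ldots,y_t)$ computed from $u_0$ with the likelihoods $\widetilde g$, for some $t\le CL$.

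All these densities are mixtures of the functions $k(x,\cdot)$, so they are within $Ce^{-cN}$ of polynomials of degree $N$ in each variable. By Markov's inequality for derivatives of polynomials, there is a grid $G\subset\X$ of $L^C$ points on which any two of them satisfy $\|u-u'\|\le2\max_G|u-u'|+\delta$. We apply Lemma~\ref{lem:cover} to the rational map $f(y)=(\widetilde u_t(y)(x))_{x\in G}$, with its domain rescaled to $[-1,1]^{pt}$. Here $M=pt\le CL$ and $D,q\le L^C$.

To bound the minors, let $\widehat T_s$ be the multiple of $T_{\widetilde g_{y_s}}$ that sends $\widetilde u_{s-1}$ to $\widetilde u_s$. It equals $T_g$ for a measure $g$ of mass at most $1/c_0$. Any product of consecutive $\widehat T_s$ is a positive operator sending one element of $\cU$ to another, so it has norm at most $c_0^{-2}$, however long it is. With $\Pi v=v-\widetilde u_t\int v$,
\[
\frac{\partial\widetilde u_t}{\partial y_s^r}=\Pi\,\widehat T_t\cdots\widehat T_s\Big(\widetilde u_{s-1}\,\frac{\partial\log\widetilde g_{y_s}}{\partial y_s^r}\Big).
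\]
The operator $\Pi$ and the function in brackets have bounded norm.

Select $j$ of these derivatives and follow their wedge product forward in time. At a time $s$ when selected derivatives enter, at most $p$ do. We adjoin them using \eqref{eq:V1} and apply Lemma~\ref{lem:volume} to $\widehat T_s$. We apply \eqref{eq:V3} to each whole stretch between such times, and to the final stretch together with $\Pi$. The sizes $l$ at which Lemma~\ref{lem:volume} is used rise to $j$ in steps of at most $p$, and $\Lambda_l$ is non-decreasing. Hence
\[
\log(J_j\delta^{-j})\le\sum_{i\le j}\Big(L-\frac{\min(\Lambda_i,L^2)}p+Ci\log L\Big).
\]
For $2(n+1)\le i\le CL$ the summand is negative, because $\Lambda_i/p\ge iL/(n+1)$ and $n\log L=o(L)$. The remaining terms add up to at most $\cB(\epsilon)+Cn^2\log L$. Lemma~\ref{lem:cover}, applied for each $t\le CL$, yields a $C\delta$-net $\mathcal N\subset\mathcal R$ of $\mathcal R$, containing $u_0$, with $\log|\mathcal N|$ bounded by the right side of \eqref{eq:upper}.

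Take $\mathbb S=\mathcal N$. Given $\widehat u_{t-1}\in\mathcal N$, apply $\Phi$ with the clipped observation. The result lies in $\mathcal R$, and we let $\widehat u_t$ be a nearest point of $\mathcal N$. Output $\widehat\pi_t(\rho)$. Lemma~\ref{lem:stable} proves \eqref{eq:upper}.

For the RNN, fix a map from its state grid onto $\mathcal N$. The update and output just described become bounded Borel functions of $(s,y)$. For any network and any $t$, the law of $(s_{t-1},Y_t)$ is dominated by one finite measure: counting measure times $(2\pi)^{-p/2}\sup_xe^{-|y-h(x)|^2/2}\,dy$. Networks with one hidden layer and a bounded non-constant activation are dense in $L^2$ of any finite measure \citep[Theorem 1]{Hornik}, and a difference of two ReLUs is such an activation. Choose a network with $L^2$ error at most $2^{-b-2}\delta$. At every step its rounded state is the intended one except with probability $\delta^2$, and its output is within $\delta$ of the intended one in root mean square. Lemma~\ref{lem:stable} applies again.
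\end{proof}

\subsection{The Matching Lower Bound}

We now show that this memory is necessary. We need one more assumption.

\begin{assumption}\label{as:rev}
The operator $\mathsf K$ is self-adjoint and positive semi-definite on $L^2(\nu)$. The statistic $\rho$ is non-constant on $\X$ and real analytic on a neighbourhood of $\X$.
\end{assumption}

The first condition holds for any reversible continuous-time process sampled at equal intervals. Some sensors must also be excluded, since a constant sensor carries no information. Fix \emph{any} H\"older continuous sensor $h_0$ and any $\gamma>0$, and put
\begin{equation}\label{eq:sensor}
h=h_0+\gamma\sum_{i\ge1}e^{-\log^2i}\,\xi_i\,e_i .
\end{equation}
Here $(e_i)$ is the real trigonometric basis of $L^2(\X)$, ordered by the maximum norm of the frequency, and the $\xi_i$ are independent and uniform on $[-1,1]^p$. The perturbation is smooth and arbitrarily small. A property that holds almost surely in \eqref{eq:sensor} for every $h_0$ holds for \emph{almost every sensor} in the sense of \citet{HSY}. The sensor is drawn once and is known to the designer of the filter.

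\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:analytic} and~\ref{as:rev} hold, and let $h$ be given by \eqref{eq:sensor}. Almost surely, for all small $\epsilon$, every finite-memory filter that satisfies \eqref{eq:accurate} for $t\le n+1$ has memory at least $\cB(\epsilon)-C(L+n^2)\log^4L$. In particular,
\begin{equation}\label{eq:main}
|\cM(\epsilon)-\cB(\epsilon)|\le C(L+n^2)\log^4L .
\end{equation}
\end{theorem}

By \eqref{eq:n}, it follows that $\cM(\epsilon)\sim\cB(\epsilon)$ whenever $n/\log^4L\to\infty$.

The proof studies the Jacobian determinant of a map from past observations to estimates. We bound it above, even for complex sensors. We show that the bound is nearly attained when the likelihoods are replaced by point masses, and then by one actual sensor. Analytic continuation carries this to almost every sensor. A large Jacobian finally forces a large number of states.

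The theorem is trivial when $n\le p$, so assume $n>p$ and set
\[
m:=\lfloor(n-1)/p\rfloor,\qquad j:=mp,\qquad S:=\sum_{t=1}^m\Lambda_{pt}\le nL .
\]
Grouping the terms of $\cB(\epsilon)$ into blocks $pt\le i<p(t+1)$, $1\le t\le m$, leaves out at most $p$ of them. Thus
\begin{equation}\label{eq:blocks}
jL-S\ge\cB(\epsilon)-pL .
\end{equation}
For $y=(y_0,\ldots,y_m)$ let $U=T_{g_{y_m}}\cdots T_{g_{y_0}}u_0$. Let $V_1,\ldots,V_j$ be the derivatives of $U$ with respect to the coordinates of $y_1,\ldots,y_m$, in order. If the first $m+2$ observations are $(y,w)$, the optimal estimate is $O(y,w)=\int\rho g_wU/\int g_wU$. For $\mathbf w=(w_1,\ldots,w_j)$ write $\chi_i=g_{w_i}\,dx$ and define
\begin{equation}\label{eq:F}
F(h,y,\mathbf w):=\det\big[\chi_i(\rho V_a)\,\chi_i(U)-\chi_i(\rho U)\,\chi_i(V_a)\big]_{i,a\le j}.
\end{equation}
Then $F/\prod_i\chi_i(U)^2$ is the Jacobian determinant of the map $(y_1,\ldots,y_m)\mapsto(O(y,w_i))_{i\le j}$.

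The function $F$ is entire in $(h,y,\mathbf w)$. For complex arguments we have
\begin{equation}\label{eq:Fupper}
|F|\le L^{Cn^2}e^{-S}\qquad\text{when }\|h\|,\|y\|\le C,\ \|\mathbf w\|\le Cn .
\end{equation}
Indeed, at step $t$ we adjoin the $p$ functions $h^r\,T_{g_{y_{t-1}}}\cdots T_{g_{y_0}}u_0$, of norm at most $C^n$, and apply Lemma~\ref{lem:volume} with $l=pt$. This gives $\|V_1\wedge\cdots\wedge V_j\|\le L^{Cn^2}e^{-S}$. The rows of \eqref{eq:F} are functionals of norm at most $C^n$, so \eqref{eq:V2} gives \eqref{eq:Fupper}.

At $y=0$, the determinant depends only on the measures $g=g_0\,dx$, $\dot g_r=h^rg_0\,dx$ and $\chi_i$. Namely, $U=T_g^{m+1}u_0$, and the $V_a$ are the functions $T_g^{m-t}T_{\dot g_r}T_g^tu_0$ for $1\le t\le m$, $1\le r\le p$. These formulas and \eqref{eq:F} make sense for any list of complex measures $\mathbf g=(g,\dot g_1,\ldots,\dot g_p,\chi_1,\ldots,\chi_j)$. Denote the resulting determinant by $\mathsf F(\mathbf g)$.

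\begin{lemma}\label{lem:atoms}
There is a list $\mathbf g$ of measures, each of total variation at most $n$, with $|\mathsf F(\mathbf g)|\ge c^{n^2}e^{-S-pL}$.
\end{lemma}
\begin{proof}
We first choose points $x_0,\ldots,x_j$ such that
\begin{equation}\label{eq:minors}
A_l:=\det[k(x_a,x_b)]_{0\le a,b<l}\ge c^le^{-\Lambda_l},\qquad l\le j+1 .
\end{equation}
The kernel $k^\circ(x,x')=k(x,x')/\nu(x')$ is continuous, symmetric and positive semi-definite. Its rank is at least two, since $n\ge2$. So $A_2$ and $\rho(x_1)-\rho(x_0)$ are non-zero analytic functions of $(x_0,x_1)$. Fix a pair, independent of $\epsilon$, at which neither vanishes. Given $x_0,\ldots,x_{l-1}$, let $k_l^\circ$ be the Schur complement of $k^\circ$ with respect to these points. It is positive semi-definite and differs from $k^\circ$ by a kernel of rank $l$. Its trace on $L^2(\nu)$ is therefore at least $\sigma_{l+1}$, and we can choose $x_l$ with $k_l^\circ(x_l,x_l)\ge\sigma_{l+1}$. Since $A_{l+1}=A_l\,k_l^\circ(x_l,x_l)\,\nu(x_l)$, this proves \eqref{eq:minors}.

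For $1\le a\le j$ choose $\bar a\in\{0,1\}$ with $|\rho(x_a)-\rho(x_{\bar a})|\ge\frac12|\rho(x_1)-\rho(x_0)|$; in particular $\bar1=0$. With complex variables $\alpha_a,\beta_a$, and $\delta_x$ the point mass at $x$, set
\[
g=\sum_{a=0}^j\alpha_a\delta_{x_a},\qquad
\dot g_r=\sum_{\substack{1\le a\le j\\ a\equiv r\ (\mathrm{mod}\ p)}}\beta_a\delta_{x_a},\qquad
\chi_a=\delta_{x_a}+\delta_{x_{\bar a}} .
\]
Row $a$ of \eqref{eq:F}, applied to a function $V$, is then
\[
\big(\rho(x_a)-\rho(x_{\bar a})\big)\,U(x_a)\,U(x_{\bar a})\,\Big[\frac VU(x_a)-\frac VU(x_{\bar a})\Big].
\]
Row operations give the polynomial identity
\begin{equation}\label{eq:factor}
\mathsf F(\mathbf g)=(U\wedge V_1\wedge\cdots\wedge V_j)(x_0,\ldots,x_j)\,\prod_{a=1}^j\big(\rho(x_a)-\rho(x_{\bar a})\big)\prod_{a=2}^jU(x_{\bar a}).
\end{equation}
We compute its leading coefficient in the lexicographic order $\alpha_0>\cdots>\alpha_j>\beta_1>\cdots>\beta_j$.

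Write $\phi_a=k(x_a,\cdot)$ and $U_t=T_g^{t+1}u_0$. The leading coefficient of $U_t$ is $b_t\phi_0$, where $b_t=u_0(x_0)k(x_0,x_0)^t\ge c^{t+1}$. Define $\omega_0=U_0$ and, with $l=1+p(t-1)$,
\[
\omega_t=\Big(\sum_{|I|=l}\omega_{t-1}(x_I)\prod_{a\in I}\alpha_a\bigwedge_{a\in I}\phi_a\Big)\wedge T_{\dot g_1}U_{t-1}\wedge\cdots\wedge T_{\dot g_p}U_{t-1}.
\]
By Cauchy--Binet, the bracket is the result of applying $T_g$ to each factor of $\omega_{t-1}$. Hence $\omega_m=U\wedge V_1\wedge\cdots\wedge V_j$. We claim that the leading coefficient of $\omega_t$ is $\Gamma_t\,\phi_0\wedge\cdots\wedge\phi_{pt}$, where $\Gamma_0=b_0$ and
\[
\Gamma_t=\Gamma_{t-1}\,A_l\prod_{a=l}^{l+p-1}b_{t-1}k(x_0,x_a).
\]
Assume this for $t-1$. The largest monomial in $\alpha$ that can occur in $\omega_t$ arises only from $I=\{0,\ldots,l-1\}$, the $\alpha$-leading part of $\omega_{t-1}$, and the leading term of each $U_{t-1}$. For this $I$, the scalar $\omega_{t-1}(x_I)$ has leading coefficient $\Gamma_{t-1}A_l\ne0$. The factor $\phi_0\wedge\cdots\wedge\phi_{l-1}$ annihilates the terms with $a<l$ in $T_{\dot g_r}\phi_0=\sum_{a\equiv r}\beta_ak(x_0,x_a)\phi_a$. The largest surviving term has $a=l+r-1$. The resulting wedge product is non-zero because $A_{l+p}>0$, which proves the claim.

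By \eqref{eq:factor} and \eqref{eq:minors}, the leading coefficient of $\mathsf F(\mathbf g)$ has modulus at least
\[
c^{n^2}\prod_{t=0}^mA_{1+pt}\ge c^{n^2}\exp\Big(-S-\sum_{t=1}^m\log\frac1{\sigma_{1+pt}}\Big)\ge c^{n^2}e^{-S-\Lambda_{j+1}},
\]
and $\Lambda_{j+1}\le pL$. By Cauchy's inequality, $|\mathsf F(\mathbf g)|$ is at least this large at some point with all $|\alpha_a|=|\beta_a|=1$.
\end{proof}

The measures just constructed do not come from a sensor. However, the kernel is almost blind to fine oscillations, and an oscillating sensor has enough freedom at coarse scales. Put $w_i^*=(2i\sqrt{-1},0,\ldots,0)$ for $i\le j$. For a real sensor $h$, at $y=0$ and $\mathbf w=\mathbf w^*$, the real and imaginary parts of the densities in $\mathbf g$ are the functions $G(h(x))$, where $G(\eta)$ ranges over
\begin{equation}\label{eq:G}
e^{-|\eta|^2/2}\times\{\,1,\ \eta^r,\ \cos(2i\eta^1),\ \sin(2i\eta^1)\ :\ r\le p,\ 1\le i\le j\,\}.
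\end{equation}
Let $\psi$ range over the orthonormal Legendre polynomials of degree at most $2N$ in each variable. Define the moment vector $\mathbf m(h)=\big(\int\psi\,G(h)\,dx\big)_{\psi,G}$, which has at most $L^C$ entries. Write $\bar h_I$ for \eqref{eq:sensor} with $\xi_1=\cdots=\xi_I=0$.

\begin{lemma}\label{lem:moments}
There are a real vector $\mathbf m^\circ$, a radius $\theta\ge L^{-C}$ and an integer $I\le L^C$ with the following property. For every value of $(\xi_i)_{i>I}$ and every real $\mathbf m$ with $\|\mathbf m-\mathbf m^\circ\|\le\theta$, there is a real sensor $h^*$ such that $\|h^*\|\le C$, $\mathbf m(h^*)=\mathbf m$, and the components of $h^*-\bar h_I$ lie in the span of $e_1,\ldots,e_I$.
\end{lemma}
\begin{proof}
Let $\lambda$ be the uniform law on $[-\pi,\pi]^p$. The constant $1$ and the functions \eqref{eq:G} have a Gram matrix in $L^2(\lambda)$ that is bounded below independently of $j$. To see this, multiply them by $e^{|\eta|^2/2}$. The resulting trigonometric functions are orthogonal, and lie in the closed subspace of $\pi$-periodic functions of $\eta^1$. The other $p+1$ functions $e^{|\eta|^2/2},\eta^1,\ldots,\eta^p$ are linearly independent modulo that subspace.

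There are therefore dual functions $G^*$, with supremum and Lipschitz norms at most $L^C$, such that $\lambda(G^*)=0$, $\lambda(G^*G)=1$, and $\lambda(G^*G')=0$ for $G'\ne G$. For a suitable $\theta=L^{-C}$ and all real $\|z\|\le2\theta$,
\[
\lambda_{z,x}(d\eta):=\Big(1+\sum_{\psi,G}z_{\psi,G}\,\psi(x)\,G^*(\eta)\Big)\lambda(d\eta)
\]
is a probability measure for each $x$. With $\mathbf m^\circ_{\psi,G}=\lambda(G)\int\psi\,dx$, we have $\int\psi(x)\lambda_{z,x}(G)\,dx=(\mathbf m^\circ+z)_{\psi,G}$.

Partition both $\X$ and $[-\pi,\pi]^p$ into cubes of side at most $\Delta$. Slice each cube of $\X$, with centre $x$, into parallel slabs. Use one slab for each cube $Q$ of the second partition, with relative volume $\lambda_{z,x}(Q)$, and let $h_z$ equal the centre of $Q$ on that slab. Then $z\mapsto h_z$ is continuous in $L^1$, and $\|\mathbf m(h_z)-\mathbf m^\circ-z\|\le L^C\Delta$. Choose $\Delta=L^{-C}$ to make this at most $\theta/2$.

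Let $h_z^*$ be $\bar h_I$ plus a Fej\'er mean of $h_z-\bar h_I$. Then $\|h_z^*\|\le2\|\bar h_I\|+\pi\le C$. The function $h_z$ is constant on each of $L^C$ boxes, and $\bar h_I$ is H\"older continuous uniformly in $I$ and $\xi$. So the periodic extension of $h_z-\bar h_I$ has $L^1$ modulus of continuity at most $L^Ct^c$ at scale $t$. A Fej\'er mean with $I=L^C$ terms thus makes $\|h_z^*-h_z\|_{L^1}$ smaller than any prescribed negative power of $L$. The map $\mathbf m$ is $L^C$-Lipschitz in $L^1$, so we can arrange that $\|\mathbf m(h^*_z)-\mathbf m^\circ-z\|\le\theta$ for all $\|z\|\le2\theta$.

The continuous map $z\mapsto z+\mathbf m-\mathbf m(h_z^*)$ now sends the cube $\|z\|\le2\theta$ into itself. At a Brouwer fixed point, $\mathbf m(h_z^*)=\mathbf m$.
\end{proof}

The last lemma passes from one point to most points.

\begin{lemma}\label{lem:small}
Let $f$ be entire on $\mathbb C^M$, and let $\|z^*\|\le R$ with $R\ge2$. Suppose that $|f|\le1$ on $\{\|z\|\le25\}$ and on $\{\zeta z^*:|\zeta|\le12\}$, and that $|f(z^*)|\ge e^{-E}$ with $E\ge1$. Then, for $0<\vartheta\le\frac12$, the inequality $|f|\ge\exp(-CE\log R\,\log(M/\vartheta))$ holds on all but a fraction $\vartheta$ of $[-1,1]^M$.
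\end{lemma}
\begin{proof}
We use the following consequence of Cartan's estimate \citep[Chapter I, Theorem 11]{Levin}. Let $\varphi$ be holomorphic with $|\varphi|\le1$ on $|\zeta|\le12$, and let $|\varphi(\zeta_0)|\ge e^{-E}$ for some $|\zeta_0|\le1$. Then every subset of $[-1,1]$ of length at least $t\in(0,\frac12]$ contains a point where $|\varphi|\ge t^{CE}$.

Apply this to $f(\zeta z^*)$ and the interval $[0,1/(2R)]$. We obtain $z'$ with $\|z'\|\le\frac12$ and $|f(z')|\ge R^{-CE}$. Apply it to $f(\mathrm{Re}\,z'+\zeta\,\mathrm{Im}\,z')$ with $\zeta_0=\sqrt{-1}$. We obtain $z''\in[-1,1]^M$ with $|f(z'')|\ge R^{-CE}$. By polar coordinates around $z''$, any set occupying a fraction $\vartheta$ of the cube occupies at least a fraction $\vartheta/M$ of some segment from $z''$ to the boundary. A third application, along this segment, finds a point of that set at which the stated inequality holds.
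\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
It suffices to treat integer $L$, since replacing $L$ by $\lfloor L\rfloor$ weakens \eqref{eq:accurate} and lowers $\cB$ by at most $n$.

\emph{One sensor with a large determinant.} In the definition of $\mathsf F$, including in $u_0$, replace $k$ and $\rho$ by their polynomial approximations of degree $N$. For measures of total variation at most $L^C$, this changes $\mathsf F$ by at most $L^{Cn^2}e^{-cN}\le e^{-cL^3}$. The new determinant is a polynomial of degree at most $Cn^2$ in the integrals of the functions $\psi$ against the measures. Hence there is a polynomial $P$ of that degree with
\[
|F(h,0,\mathbf w^*)-P(\mathbf m(h))|\le e^{-cL^3}
\]
for real sensors $h$. By Lemma~\ref{lem:atoms}, $|P|\ge c^{n^2}e^{-S-pL}$ at some complex vector of norm at most $L^C$. To obtain this vector, use the moments of $\chi_i$ as the cosine entries and set the sine entries to zero.

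Any polynomial $P'$ of degree $D$ in $M$ variables satisfies
\[
|P'(z)|\le\big(6(M+1)R\big)^D\sup_{[-1,1]^M}|P'|\qquad\text{for complex }\|z\|\le R,\ R\ge1 .
\]
Indeed, its Chebyshev expansion has at most $(M+1)^D$ terms, each coefficient is at most $2^D\sup|P'|$, and each basis polynomial is at most $(3R)^D$ at $z$. After rescaling, this gives a real $\mathbf m$ within $\theta$ of $\mathbf m^\circ$ with $|P(\mathbf m)|\ge L^{-Cn^2}e^{-S-pL}$. Condition on $(\xi_i)_{i>I}$. Lemma~\ref{lem:moments} provides $h^*$ with
\begin{equation}\label{eq:Flower}
|F(h^*,0,\mathbf w^*)|\ge L^{-Cn^2}e^{-S-pL}.
\end{equation}

\emph{Almost every sensor.} Regard $F$ as an entire function of $z=((\xi_i)_{i\le I},y,\mathbf w)$, which has $L^C$ coordinates. The point $z^*$ corresponding to $(h^*,0,\mathbf w^*)$ has $\|z^*\|\le\exp(C\log^2L)$, by \eqref{eq:sensor}. The bound \eqref{eq:Fupper} holds on $\|z\|\le25$. It also holds at $\zeta z^*$ for $|\zeta|\le12$, where the sensor is $\bar h_I+\zeta(h^*-\bar h_I)$. Divide $F$ by this bound. By \eqref{eq:Flower}, Lemma~\ref{lem:small} applies with $E=C(L+n^2\log L)$ and $\vartheta=L^{-2}$. So when all coordinates of $\xi,y,\mathbf w$ are independent and uniform on $[-1,1]$,
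\begin{equation}\label{eq:generic}
|F(h,y,\mathbf w)|\ge e^{-S-E'},\qquad E':=C(L+n^2)\log^4L,
\end{equation}
except with probability $L^{-2}$. By Markov's inequality and the Borel--Cantelli lemma, for almost every $\xi$ and all large integers $L$, \eqref{eq:generic} holds for at least half of the pairs $(y,\mathbf w)$. Fix such $\xi$ and $L$.

\emph{Counting states.} Take a filter satisfying \eqref{eq:accurate} at time $m+2\le n+1$. Let $s(y)$ be its state after the observations $y$. The density of $(Y_1,\ldots,Y_{m+2})$ is at least $c^n$ on $[-1,1]^{p(m+2)}$. By Markov's inequality and a union bound, at least three quarters of the pairs $(y,\mathbf w)$ satisfy
\begin{equation}\label{eq:close}
|O(y,w_i)-\widehat\Psi(s(y),w_i)|\le C^n\epsilon\qquad\text{for all }i\le j .
\end{equation}
We can thus fix $y_0$ and $\mathbf w$ so that \eqref{eq:generic} and \eqref{eq:close} both hold for $(y_1,\ldots,y_m)$ in a set $Z\subset[-1,1]^j$ of volume at least $1/4$.

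On $Z$ the map $(O(y,w_i))_{i\le j}$ has Jacobian determinant of modulus at least $c^{n^2}e^{-S-E'}$, since $\chi_i(U)\le C^n$. It sends $Z$ into a union of $|\mathbb S|$ cubes of side $C^n\epsilon$. By \eqref{eq:taylor}, both facts persist when $g_{y_1},\ldots,g_{y_m}$ are replaced by their Taylor polynomials. The map is then rational of degree at most $L^C$, so by B\'ezout's theorem each value has at most $L^{Cj}$ preimages in $Z$. The area formula gives
\[
\tfrac14\,c^{n^2}e^{-S-E'}\le L^{Cj}\,|\mathbb S|\,(C^n\epsilon)^j .
\]
Hence $\log|\mathbb S|\ge jL-S-CE'$. With \eqref{eq:blocks} this is the lower bound, and Theorem~\ref{th:upper} gives \eqref{eq:main}.
\end{proof}

\subsection{Discussion}

\textbf{Practical consequences}: Suppose that the remainder in \eqref{eq:main} is of lower order. Then one conditional moment needs asymptotically as much memory as the whole posterior. Training on a low-dimensional output does not allow a smaller state. This is a precise form of the suggestion of \citet{BB} that the hidden state carries much more than the output shows.

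The horizon is not what drives the cost. The lower bound uses only the first $n+1$ time steps, and asymptotically the same memory then suffices forever. Also, the simple state of Theorem~\ref{th:hybrid}, which mixes memorisation and recursion, is optimal up to a constant factor among all algorithms.

\medskip\noindent
\textbf{Limitations}: We count the state that is fed back. We do not bound the size of the feedforward part or the cost of training. The results are asymptotic in $\epsilon$ for a fixed model, and the remainder may dominate at moderate accuracy or in high dimension. Theorem~\ref{th:lower} does not decide whether a particular sensor is exceptional. It concerns accuracy at all times, and we have not proved it for filters that need only be accurate after a long initial period.

\medskip\noindent
\textbf{Extensions}: The upper bounds do not require reversibility, and the lower bound uses the hypothesis on $\mathsf K$ only to choose the points in \eqref{eq:minors}. The sharp constant for non-reversible signals, and the case of non-compact state spaces, remain open here.

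\subsection{A Weyl Law: Diffusion Case Study}

Give the $d$-dimensional torus a real analytic Riemannian metric with total volume $\mathrm{Vol}$. Let the signal be the diffusion with generator $\Delta-\nabla H\cdot\nabla$, with $H$ real analytic, sampled at intervals $\tau>0$. Let $v_d$ be the volume of the Euclidean unit ball.

\begin{corollary}\label{cor:weyl}
For this signal, any initial law, any non-constant analytic $\rho$ and almost every sensor,
\[
\cM(\epsilon)\sim c_*\Big(\log\frac1\epsilon\Big)^{\frac{2d+2}{d+2}},\qquad
c_*=\frac{d+2}{2d+2}\,(v_d\mathrm{Vol})^{\frac2{d+2}}\Big(\frac{p\,(d+2)}{4\pi^2d\,\tau}\Big)^{\frac d{d+2}} .
\]
With $b=\lceil\log_2(1/\epsilon)\rceil$ bits per unit, the least number of feedback units of an $\epsilon$-accurate RNN is asymptotic to $c_*(\log1/\epsilon)^{d/(d+2)}$.
\end{corollary}
\begin{proof}
The heat kernel of an elliptic operator with analytic coefficients is positive and analytic, and here $\mathsf K$ is self-adjoint with eigenvalues $\sigma_i=e^{-\tau\lambda_i}$. Both assumptions therefore hold. Weyl's law \citep[see][]{Hormander} states that $\lambda_i\sim4\pi^2(i/(v_d\mathrm{Vol}))^{2/d}$. Hence
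\[
\Lambda_j\sim a\,j^{(d+2)/d},\qquad a=\frac{4\pi^2d\,\tau}{(d+2)(v_d\mathrm{Vol})^{2/d}} .
\]
It follows that $n\sim(pL/a)^{d/(d+2)}$ and $\cB(\epsilon)\sim nL\,(d+2)/(2d+2)$. The remainder in \eqref{eq:main} is $o(nL)$. The statement about RNNs follows from Theorem~\ref{th:upper}.
\end{proof}

The lower bound also applies to states held in exact arithmetic, provided the recursion is not too sensitive. This makes the non-existence of finite-dimensional filters quantitative.

\begin{corollary}\label{cor:dim}
In the setting of Corollary~\ref{cor:weyl}, consider $\epsilon$-accurate recursions \eqref{eq:filter} with arbitrary state sets $\mathbb S\subset[0,1]^{d_s}$. Suppose that $\widehat\Phi$ and $\widehat\Psi$ are $\Gamma$-Lipschitz in the state, uniformly in the observation, where $\Gamma\ge2$ and $\log\Gamma=o(L^{2/(d+2)})$. Then $d_s\ge(c_*-o(1))L^{d/(d+2)}$. In particular, no Lipschitz recursion on a bounded finite-dimensional set computes $\pi_t(\rho)$ exactly.
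\end{corollary}
\begin{proof}
Round the state at each step to a net of $\mathbb S$ of mesh $\epsilon\Gamma^{-n-2}$. This changes the outputs at times $t\le n+1$ by at most $\epsilon$. The rounded filter has memory at most $d_s(L+(n+2)\log\Gamma+C)=(1+o(1))d_sL$. Apply Theorem~\ref{th:lower} with $2\epsilon$ in place of $\epsilon$.
\end{proof}

\section{EXAMPLE}

Let the signal be Brownian motion with generator $\Delta$ on a circle of length one, observed through a scalar sensor. The singular values are $1$ and the numbers $e^{-4\pi^2\tau l^2}$, $l\ge1$, each taken twice. Thus $\Lambda_j\sim\pi^2\tau j^3/3$, and for almost every sensor,
\[
n\sim\Big(\frac{3L}{\pi^2\tau}\Big)^{1/3},\qquad \cM(\epsilon)\sim\frac34\Big(\frac3{\pi^2\tau}\Big)^{1/3}L^{4/3}.
\]
The usual sliding window, justified by \eqref{eq:birkhoff}, keeps about $L$ observations. The usual Fourier truncation keeps about $L^{1/2}$ coefficients. The filter of Theorem~\ref{th:hybrid} keeps about $L^{1/3}$ observations and about $L^{1/3}$ density values. Table~\ref{tab} gives the comparison in other dimensions, with $O(L)$ bits per stored number.

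\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $d=1$ & $d=2$ & $d=3$ & general $d$\\
\midrule
Sliding window & $L^2$ & $L^2$ & $L^2$ & $L^2$\\
Spectral truncation & $L^{3/2}$ & $L^2$ & $L^{5/2}$ & $L^{1+d/2}$\\
Optimal & $L^{4/3}$ & $L^{3/2}$ & $L^{8/5}$ & $L^{(2d+2)/(d+2)}$\\
\bottomrule
\end{tabular}
\caption{Order of the memory for a sampled reversible diffusion, with $L=\log(1/\epsilon)$. The first two rows are the costs of the standard constructions. The last is necessary and sufficient.}
\label{tab}
\end{table}

\section{CONCLUSION}

For signals with a positive analytic transition density, the partial products of the singular values of the kernel bound the state a recurrent network needs for time-uniform filtering. For reversible signals with non-negative spectrum and almost every sensor, they determine it up to an explicit remainder, among all algorithms and for every non-constant analytic statistic. For reversible diffusions the minimal memory obeys a Weyl law. Its leading term involves only the dimension and volume of the state space, the sampling interval and the number of observation channels.

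\end{document}
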